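# Optimal Approximation of MAX $\frac n2$-SIGNED-BISECTION and Nearly Optimal Approximation of MAX $\frac n2$-2CSP under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAX $\frac n2$-SIGNED-BISECTION, in which the vertices of a graph must be split into equal halves and each weighted edge asks either to be cut or to stay uncut. Assuming the Unique Games Conjecture, we determine its approximation threshold exactly. It is an explicit constant $\alpha^*$ with $0.8737\le\alpha^*\le0.8739$, strictly below the Goemans–Williamson constant. The same constant is the threshold of MAX BISECTION when two vertex classes must each be bisected. We also treat arbitrary Boolean constraints on two variables under a bisection constraint. We give a randomized $(0.8729-\varepsilon)$-approximation, and prove under the same conjecture that $0.8734$ is NP-hard, already when only the objectives of MAX $\frac n2$-DIRECTED-BISECTION and MAX $\frac n2$-DENSE-SUBGRAPH are combined. No computer search is used.

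**Key words:** Graph bisection, Approximation threshold, Semidefinite programming, Unique Games Conjecture.

## 1. Introduction

Let $G=(V,E)$ have an even number $n$ of vertices and nonnegative edge weights, and let each edge be labelled "different" or "equal". The MAX $\frac n2$-SIGNED-BISECTION problem (MSB) asks for $x\in\{-1,1\}^V$ with $\sum_i x_i=0$ that maximizes the weight of the edges whose labels are respected. This is MAX 2-LIN with a bisection constraint. It contains MAX BISECTION and MAX $\frac n2$-UNCUT.

Allowing every Boolean predicate of at most two variables gives MAX $\frac n2$-2CSP. Its special cases include MAX $\frac n2$-DIRECTED-BISECTION (MDB), with constraints $x_i\wedge\bar x_j$, and MAX $\frac n2$-DENSE-SUBGRAPH (DSP), with constraints $x_i\wedge x_j$. In the *$k$-class version* of a problem, $V$ is divided into $k$ classes of the same even size, and each class must be bisected.

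These problems are NP-hard. An $\alpha$-approximation is a randomized polynomial time algorithm whose output is feasible and has expected value at least $\alpha$ times the optimum. Our hardness results assume the Unique Games Conjecture (UGC) of Khot [10]. A proof of UGC is announced in [12], and with it they become unconditional.

Halperin and Zwick [9] gave a common semidefinite programming (SDP) framework for bisection problems. Xu, Han, Huang and Zhang [16] added a nonlinear mapping of the vectors and obtained 0.6458 for MDB and 0.6236 for DSP. They observed that mapping works against the balance of the partition. Raghavendra and Tan [14] controlled the balance with the Lasserre hierarchy, and Wu, Du and Xu [15] applied this approach to MDB and DSP. Austrin, Benabbas and Georgiou [1] reached 0.8776 for MAX BISECTION. They also gave a simpler rounding, with linear biases and ratio 0.8736, which applies to MSB.

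Without a global constraint, UGC determines the threshold of every constraint satisfaction problem [13]. No such theorem is known for bisections [4, 7]. MAX 2-SAT keeps its threshold under the bisection constraint [1, 5]. Austrin and Stanković [2] proved tight bounds for certain unbalanced cardinality constraints. Brakensiek, Huang, Potechin and Zwick [4] constructed an integrality gap for MAX BISECTION just below $\alpha_{GW}=0.8785\ldots$, and also discussed negated variables, but did not obtain a hardness result.

We determine the threshold of MSB. Write $\Phi$ for the standard normal distribution function and put $t(f)=\Phi^{-1}((1+f)/2)$. For $0<b<1$, take two standard normal variables with correlation $-(1-b)/(1+b)$. Let $h_b(f)$ be the probability that exactly one of them is at most $t(f)$. Define

$$
d_b=h_b(0)-h_b(b),\qquad \alpha^*=\inf_{0<b<1}\frac{h_b(0)+d_b}{1-b+2d_b}. \tag{1.1}
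$$

We prove that MSB can be approximated within $\alpha^*-\varepsilon$ and, under UGC, not within $\alpha^*+\varepsilon$. Hence MSB is strictly harder than MAX BISECTION, although MAX 2-LIN and MAX CUT have the same threshold [8, 11]. We also locate the threshold of MAX $\frac n2$-2CSP within 0.0005. Under UGC, the picture for binary predicates with negations allowed is now as follows.

| Predicates | No global constraint | Bisection |
|---|---|---|
| OR | $0.9401\ldots$ [5] | $0.9401\ldots$ [1] |
| XOR, with or without OR | $\alpha_{GW}$ [8, 11] | $\alpha^*$ (Theorem 3.5) |
| any set containing AND | 0.87414 to 0.87435 [3] | 0.8729 to 0.8734 (Theorem 4.3) |

The rounding with linear biases is taken from [1]. So are the two configurations behind (1.1), which appear there as the limit of that rounding. Our contribution has two parts. First, we join a graph from [2] to a complete bipartite graph, which turns this limit into a bound on all algorithms. Second, we prove analytically that a mixture of two linear roundings attains the bound.

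Section 2 describes the algorithm. Sections 3 and 4 treat MSB and MAX $\frac n2$-2CSP, and Section 5 discusses what remains open.

## 2. The Uncorrelated Relaxation and Our Algorithm

Let $w^*$ be the optimum and $W$ the total weight, after identically false constraints are discarded. The objective is a linear combination of $1$, $x_i$ and $x_ix_j$.

For unit vectors $v_0,\dots,v_n$, put $b_i=v_0\cdot v_i$ and $b_{ij}=v_i\cdot v_j$. Their *SDP value* is obtained by substituting $b_i$ for $x_i$ and $b_{ij}$ for $x_ix_j$. Let $u_i$ be the unit vector in the direction of $v_i-b_iv_0$, or a new orthogonal unit vector if $|b_i|=1$. Put $\rho_{ij}=u_i\cdot u_j$.

**Lemma 2.1** ([14]; [1, Lemma 3.1 and Section 6]). *For fixed $k\ge1$ and $\eta>0$, one can find in polynomial time unit vectors with SDP value at least $w^*-\eta W$ such that the $b_i$ sum to zero on each class, $\sum_{i\ne j}|\rho_{ij}|\le\eta n^2$, and*

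$$
-1+|b_i+b_j|\le b_{ij}\le 1-|b_i-b_j|. \tag{2.1}
$$

The cited statement has one class. Its proof conditions a Lasserre solution and then changes only components orthogonal to $v_0$. Both operations preserve every balance equation imposed in the hierarchy, so the proof covers $k$ classes as well.

**Algorithm 2.1**

Step 0. **Initialization:** Choose a slope $c\in[0,1]$ and a tolerance $\eta>0$.

Step 1. **SDP Solving:** Compute the vectors of Lemma 2.1.

Step 2. **Mapping:** Put $t_i=t(cb_i)$.

Step 3. **Randomized Rounding:** Draw a standard Gaussian vector $g$. Set $x_i=1$ if $g\cdot u_i\le t_i$, and $x_i=-1$ otherwise.

Step 4. **Vertex Swapping:** In each class, move a uniformly random set of vertices from the larger side to the smaller side, so that the two become equal.

After Step 3 we have $E[x_i]=cb_i$. Negating $v_i$ negates $x_i$ almost surely, so literals can be analyzed in the same way as variables.

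We use Gebelein's inequality [6]: functions of two standard normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value.

**Lemma 2.2.** *Step 4 loses at most $2W\sqrt{k^2\eta+k/n}$ in expectation.*

*Proof.* The mean $\bar x$ of $x$ on a class has expectation zero. By Gebelein's inequality, $E[\bar x^2]\le k/n+k^2\eta$. Each vertex of the class is moved with probability at most $|\bar x|$, and each constraint involves at most two vertices. □

A random feasible solution shows that $w^*\ge W/5$ for large $n$, and small instances can be solved exactly. It therefore suffices to show that Step 3 satisfies each constraint with probability at least $\alpha$ times its SDP value. This gives an $(\alpha-\varepsilon)$-approximation for every $\varepsilon>0$.

## 3. Approximation of MSB

Let $\varphi$ be the standard normal density and $\varphi_\rho$ the bivariate one with correlation $\rho$. Take two standard normal variables with correlation $\rho$ and thresholds $t_i=t(f_i)$. Let $C$ be the probability that exactly one of them lies below its threshold. The usual derivative formulas give

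$$
C=\frac{1-f_1f_2}{2}-2\int_0^\rho\varphi_z(t_1,t_2)\,dz,\qquad
\frac{\partial C}{\partial f_1}=\frac12-\Phi\Big(\frac{t_2-\rho t_1}{\sqrt{1-\rho^2}}\Big). \tag{3.1}
$$

We also need

$$
\tfrac{\pi}{2}f^2\le t(f)^2\le-2\ln(1-f^2). \tag{3.2}
$$

The first inequality follows from $\varphi\le\varphi(0)$. The second compares the Gaussian measure of a square with that of its inscribed disc.

Put $X=\sqrt b$. By (3.1), $h_b$ is even, $h_b(0)=1-\frac2\pi\arctan X$, and

$$
h_b'(f)=1-2\Phi(t(f)/X),\qquad h_b''(f)=-\frac1X\exp\Big(-\frac{(1-X^2)\,t(f)^2}{2X^2}\Big). \tag{3.3}
$$

**Lemma 3.1.** *The function $h_b$ is concave, and $h_b(bc)\le h_b(0)-d_bc^2$ for $|c|\le1$.*

*Proof.* Concavity follows from (3.3). On $[0,1)$ the function $-h_b'$ is concave and vanishes at zero. Hence $h_b'(f)/f$ is nondecreasing, so $h_b$ is convex as a function of $f^2$. It therefore lies below its chord between $f^2=0$ and $f^2=b^2$. □

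The next lemma contains the estimates of $h_b$ that we need.

**Lemma 3.2.**

*(a) For $b=0.1764$ and $|c|\le1$,*
$$h_b(bc)\le0.746863-0.037044c^2+0.000717c^4.$$

*(b) $0.8737\le\alpha^*\le0.8739$.*

*(c) $h_b(0.8729\,b)\ge0.8729(1-b)$ for all $0<b<1$.*

*Proof.* Let $b=0.1764$, so that $X=0.42$ and $0.746862<h_b(0)<0.746863$. We use

$$
2\Phi(u)-1\ge\sqrt{2/\pi}\,(u-u^3/6)\qquad(u\ge0). \tag{3.4}
$$

It gives $t(b)\le1.264\,b$. By convexity, $t(f)\le1.264f$ on $[0,b]$. Thus $-h_b''(f)\ge(1-3.73f^2)/X$ on this interval. Integrating twice proves (a), and also gives $d_b\ge0.036327$. The quotient in (1.1) decreases with $d_b$, so
$$\alpha^*\le0.783190/0.896254<0.8739.$$

For the lower bounds, let $b$ be arbitrary and put $\zeta=\frac\pi4c^2X^2(1-X^2)$. From (3.2), (3.3) and $e^{-u}\le1-u+u^2/2$,

$$
h_b(0)-h_b(bc)\le\tfrac12c^2X^3\,(1-\zeta/6+\zeta^2/30). \tag{3.5}
$$

The last factor is at most 1. For $X\in[0.38,0.5]$ it is at most $0.98415$ when $c=1$, and at most $0.98787$ when $c=0.8729$.

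The bound $\alpha^*\ge\alpha$ is equivalent to $h_b(0)-(2\alpha-1)d_b\ge\alpha(1-b)$ for all $b$. By (3.5), both remaining claims follow if

$$
F(X)=1-\tfrac2\pi\arctan X-\alpha(1-X^2)-\kappa X^3\ge0
$$

in the following cases:

- $(\alpha,\kappa)=(0.8737,\,0.381)$ for $X\notin[0.38,0.5]$;
- $(\alpha,\kappa)=(0.8737,\,0.3678)$ and $(0.8729,\,0.3764)$ for $X\in[0.38,0.5]$.

In all cases $F''\ge1.7458-1.898X>0$ on $[0,0.9]$. On $[0.9,1]$ we have $F\ge0.5-0.874+0.493X^2>0$.

In the first case, $F(0.38)>0.0003$ and $F(0.5)>0.0019$, while $F'(0.38)<0<F'(0.5)$. Convexity settles this case.

On $[0.38,0.5]$ we have $F''\ge0.79$, and hence $F\ge F(0.42)-F'(0.42)^2/1.58$. For the first pair, $F(0.42)>0.00003$ and $|F'(0.42)|<0.002$. For the second, $F(0.42)>0.00005$ and $|F'(0.42)|<0.0072$. Both lower bounds are positive. □

We analyze two choices of the slope together. The second is used in Section 4.

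(I) $\alpha=\alpha^*$. The slope is $c=1$ with probability $2\alpha-1$, and $c=0$ otherwise.

(II) $\alpha=0.8729$ and $c=\alpha$.

**Lemma 3.3.** *In both settings, if $(b_1,b_2,b_{12})$ satisfies (2.1), then Step 3 gives*
$$\Pr[x_1\ne x_2]\ge\alpha\,(1-b_{12})/2.$$

*Proof.* Below, $E$ denotes expectation over $c$. Put $\theta=E[c^2]$. In both settings,

$$
\alpha<0.874,\qquad \theta/\alpha>0.855,\qquad \alpha-\theta>0.110,\qquad 1+\theta-2\alpha\ge0 .
$$

Let $\Delta$ be the left side of the claim minus the right side. Write $\rho=\rho_{12}$ and $S=\sqrt{(1-b_1^2)(1-b_2^2)}$, so that $b_{12}=b_1b_2+\rho S$. By symmetry assume $\delta=(b_1-b_2)/2\ge0$.

When $S>0$, write $b_i=\tanh y_i$, and put
$$Y=y_1+y_2,\qquad y=y_1-y_2,\qquad K=\cosh Y=(1+b_1b_2)/S.$$
Then (2.1) becomes $-e^{-|Y|}\le\rho\le e^{-y}$. By (3.1),

$$
2\Delta=1-\alpha+(\alpha-\theta)b_1b_2+\alpha\rho S-4\int_0^\rho E\,\varphi_z(t_1,t_2)\,dz. \tag{3.13a}
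$$

In particular, $2\Delta\ge1+\theta-2\alpha\ge0$ if $\rho=0$, and also if $S=0$ and $\rho\le0$.

*Positive correlation.* Let $\rho>0$. By Gebelein's inequality, the probability of $x_1\ne x_2$ at slope $c$ is at least

$$
L_c(\rho)=\tfrac12\Big(1-c^2b_1b_2-\rho\sqrt{(1-c^2b_1^2)(1-c^2b_2^2)}\Big).
$$

This bound is affine in $\rho$ and exact at $\rho=0$. So it suffices to consider $\rho=e^{-y}$, where $(1-b_{12})/2=\delta$.

The number $y_c=\operatorname{artanh}(cb_1)-\operatorname{artanh}(cb_2)$ is at most $y$. Hence $L_c(e^{-y})\ge L_c(e^{-y_c})=c\delta$, which settles (II). In (I) we also have $\delta\le\tanh(y/2)\le1-e^{-y}$, so $L_0(e^{-y})\ge\delta/2$. The mixture is then at least $(2\alpha-1)\delta+(1-\alpha)\delta=\alpha\delta$.

*Negative correlation.* Put $r=-\rho$. Regard $\Delta$ as a continuous function on the compact set

$$
|b_1|,|b_2|\le1,\qquad 0\le r\le1,\qquad rS\le1+b_1b_2-|b_1+b_2|.
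$$

Suppose that its minimum is negative, and fix a minimizer. Then $S>0$ and $r>0$. Also $r<1$, since $r=1$ forces $b_1=-b_2$ and hence $x_1\ne x_2$ almost surely.

Put $m=(t_1+t_2)/2$ and $\tau=(t_1-t_2)/2$, both of which depend on $c$. Define

$$
X=\sqrt{\frac{1-r}{1+r}},\qquad
e_c(z)=\exp\Big(-\frac{m^2}{1-z}-\frac{\tau^2}{1+z}\Big),\qquad
\lambda(z)=\frac4S\,E\,\varphi_{-z}(t_1,t_2)=\frac{2\,E[e_c(z)]}{\pi S\sqrt{1-z^2}}.
$$

Then (3.13a) reads

$$
\frac{2\Delta}{S}=\frac{1+\theta-2\alpha}{S}+(\alpha-\theta)K-\int_0^r(\alpha-\lambda(z))\,dz. \tag{3.6}
$$

Varying $r$ shows that $\lambda(r)\le\alpha$, with equality if $r<e^{-|Y|}$.

Suppose that equality holds. Put $T=E[\tau^2e_c(r)]/E[e_c(r)]$. For $0\le z\le r$ we have $e_c(z)\ge e_c(r)\big(1-\tau^2(\frac1{1+z}-\frac1{1+r})\big)$, and therefore

$$
\frac{\lambda(z)}{\alpha}\ge\sqrt{\frac{1-r^2}{1-z^2}}-T\Big(\frac1{1+z}-\frac1{1+r}\Big).
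$$

Integration gives

$$
\int_0^r(\alpha-\lambda(z))\,dz\le\alpha\,\big(A(r)+T\,B(r)\big), \tag{3.7}
$$

where $A(r)=r-\sqrt{1-r^2}\arcsin r$ and $B(r)=\ln(1+r)-r/(1+r)$ are increasing. We now distinguish three cases.

*Case 1: $\delta>0$.* Vary $\delta$ while keeping $b_1+b_2$ and $b_{12}$ fixed. Small changes in either direction are feasible, and $d\rho/d\delta=2\delta(1-rK)/S$. By (3.1), stationarity means

$$
\lambda(r)\,\delta\,(1-rK)=E\big[c\,\big(\Phi(m/X+\tau X)-\Phi(m/X-\tau X)\big)\big].
$$

For every $u$ we have $\varphi(m/X+uX)\ge e^{-m^2r/(1-r)}\varphi(m+u)$. Integrating over $[-\tau,\tau]$ shows that the difference of the two values of $\Phi$ is at least $Xe^{-m^2r/(1-r)}c\delta$.

By (3.2), the odd function $u\mapsto t(c\tanh u)$ has derivative at most $\sqrt{\pi/2}$. Thus $m^2\le\pi Y^2/8$, and we obtain

$$
\alpha\ge\lambda(r)\ge\frac{\theta X}{1-rK}\exp\Big(-\frac{\pi Y^2r}{8(1-r)}\Big). \tag{3.8}
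$$

Suppose first that $r=e^{-|Y|}$. Then $1-rK=(1-r^2)/2$ and $Y^2r\le(1-r)^2$. With $v=1-r$, (3.8) gives

$$
\ln\frac\alpha\theta\ \ge\ -\tfrac12\ln(1-r^2)-\ln(1-\tfrac v2)-\tfrac\pi8v
\ \ge\ \tfrac12-\big(\tfrac12+\tfrac\pi8\big)v+\tfrac58v^2\ >\ 0.18 .
$$

This contradicts $\theta/\alpha>0.855$.

Hence $r<e^{-|Y|}$, and (3.7) applies. Since $K-1\ge Y^2/2$,

$$
1-rK\le(1-r)\exp\Big(-\frac{Y^2r}{2(1-r)}\Big).
$$

As $\pi/8<1/2$, inequality (3.8) yields $\sqrt{1-r^2}\ge\theta/\alpha$.

In (I) this gives $r\le0.52$, so $A(r)<0.053$ and $B(r)<0.077$. Put $z=\tau^2/(1+r)$, with $\tau$ taken at $c=1$. At $c=0$ we have $\tau=0$ and $e_c=1$. Since $\theta\le3(1-\theta)$ and $3+e^z\ge4.9z$,

$$
T\le(1+r)\frac{3z}{3+e^z}<0.94 .
$$

The right side of (3.7) is therefore below $0.11$, and (3.6) gives $\Delta>0$.

In (II) we get $r\le0.488$, so the right side of (3.7) is at most $0.038+0.061\tau^2$. Use (3.2) and $1-c^2b_i^2\ge2c\sqrt{(1-c^2)(1-b_i^2)}$ to get

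$$
\tau^2\le\frac{t_1^2+t_2^2}{2}\le-\ln\big(4c^2(1-c^2)S\big)\le0.33+\ln\frac1S\le0.72+\frac1{4S}.
$$

The integral in (3.6) is thus at most $0.082+0.0153/S$. The two terms before it sum to at least $0.110+0.016/S$. Again $\Delta>0$, a contradiction.

*Case 2: $\delta=0$ and $r<e^{-|Y|}$.* We may assume $b_1=b_2=b\ge0$, so that $b<X^2$. If $b=0$, the rounding is hyperplane rounding, whose ratio exceeds $0.878$ [8].

Let $b>0$. Here $T=0$. If $r\le2/3$, then $\alpha A(r)<0.108$, and (3.6) and (3.7) give $\Delta>0$.

If $r>2/3$, then $X^2<1/5$. Stationarity in $b$ at fixed $r$, together with (3.2) and (3.4), gives

$$
\alpha b(1+r)=E\big[c\,(2\Phi(t(cb)/X)-1)\big]\ge\frac{\theta b}{X}\Big(1-\frac{\pi}{60}\Big).
$$

Consequently $\sqrt{1-r^2}=X(1+r)>0.8$, which contradicts $r>2/3$.

*Case 3: $\delta=0$ and $r=e^{-|Y|}$.* Now we may assume $b_1=b_2=b\in(0,1)$ and $r=(1-b)/(1+b)$. Then $\Delta=E[h_b(bc)]-\alpha(1-b)$. In (I) this equals $h_b(0)+d_b-\alpha^*(1-b+2d_b)$, which is nonnegative by (1.1). In (II) it is nonnegative by Lemma 3.2(c).

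All three cases are impossible, so $\Delta\ge0$. □

For the matching hardness we use Theorem 3.1 of Austrin and Stanković [2]. Let $q<1/2$ and $\rho=-q/(1-q)$. Let $\Gamma(p)$ be the probability that two standard normal variables with correlation $\rho$ are both at most $\Phi^{-1}(p)$. That theorem reduces Unique Games to a graph whose vertex weights and edge weights each sum to one, with the following properties for any prescribed $\varepsilon>0$:

- In the YES case, some set of weight $q$ has a cut of weight at least $2q-\varepsilon$.
- In the NO case, every set of weight $p$ spans edge weight at least $\Gamma(p)-\varepsilon$, for every $p$.

For rational $q$, its vertex weights have a common denominator of polynomial size.

**Lemma 3.4.** *Assume UGC. Fix a rational $b\in(0,1)$ and $\varepsilon>0$. For edge-weighted graphs $H$ on $N$ vertices, with $N$ and $bN$ even, it is NP-hard to distinguish between the following cases.*

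*YES: some assignment with mean $-b$ cuts weight at least $1-b-\varepsilon$.*

*NO: for every $f$, every assignment with mean $f$ cuts weight at most $h_b(f)+\varepsilon$.*

*Proof.* Apply the theorem with $q=(1-b)/2$ and error $\varepsilon/2$. In the NO case, a set of weight $p$ has a cut of weight at most
$$1-\Gamma(p)-\Gamma(1-p)+\varepsilon=h_b(2p-1)+\varepsilon.$$

Delete the loops. Replace each vertex by a number of copies proportional to its weight, and spread the weight of each edge evenly over the pairs of copies. The YES case is preserved.

An assignment to the copies defines a random assignment to the original graph, obtained by choosing one copy of each vertex independently. The expected weighted mean and the expected cut equal the mean and the cut of the given assignment. Since $h_b$ is concave, the NO case is preserved as well. □

We can now state the main result.

**Theorem 3.5.** *Let $\varepsilon>0$ and $k\ge1$ be fixed.*

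*(a) The $k$-class version of MSB has an $(\alpha^*-\varepsilon)$-approximation. This remains true if clauses of one or two literals are also allowed.*

*(b) Assuming UGC, it is NP-hard to approximate MSB within $\alpha^*+\varepsilon$. The same holds for the $k$-class version of MAX BISECTION whenever $k\ge2$.*

*Proof.* (a) Run Algorithm 2.1 with $c=0$ and with $c=1$, and keep the better result. This is at least as good as the mixture (I). Lemma 3.3 handles "different" edges and, after negating one endpoint, "equal" edges.

A literal of bias $b$ is true with probability $(1+(2\alpha^*-1)b)/2\ge\alpha^*(1+b)/2$. The indicator of a disjunction of two literals is half the sum of three indicators: that of each literal, and that of their being different. So clauses are satisfied with ratio $\alpha^*$ too. Lemma 2.2 completes the proof.

(b) Take $H$ from Lemma 3.4 and label all its edges "different". Add a set $Q$ of $bN$ new vertices, divided into two halves. Join the halves by all possible "equal" edges, with equal weights summing to $2d_b$. Rounding this weight to a rational number changes the values by an arbitrarily small amount.

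In the YES case, set $x=1$ on $Q$. This gives a bisection of value at least $1-b+2d_b-\varepsilon$.

In the NO case, consider any bisection. Let its means on the halves of $Q$ be $c_1$ and $c_2$, and put $c=(c_1+c_2)/2$. The balance constraint forces its mean on $H$ to be $-bc$. By Lemma 3.1 and $c_1c_2\le c^2$, its value is at most

$$
h_b(bc)+d_b(1+c_1c_2)+\varepsilon\le h_b(0)+d_b+\varepsilon .
$$

The ratio of the two bounds tends to the quotient in (1.1) as $\varepsilon\to0$. By continuity, rational values of $b$ approach the infimum.

For two classes, let class $j$ consist of a copy of $H$ and a set $Q_j$ of $bN$ vertices. Join $Q_1$ to $Q_2$ by all possible "different" edges, with equal weights summing to $4d_b$.

In the YES case, use the given assignment on the first copy and its negative on the second, and set $x=1$ on $Q_1$ and $x=-1$ on $Q_2$. The value is at least $2(1-b+2d_b-\varepsilon)$.

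In the NO case, let $c_j$ be the mean on $Q_j$. Since $-2c_1c_2\le c_1^2+c_2^2$, the value is at most

$$
h_b(bc_1)+h_b(bc_2)+2d_b(1-c_1c_2)+2\varepsilon\le2(h_b(0)+d_b+\varepsilon).
$$

The ratio is the same as before. For $k>2$, add classes of isolated vertices. □

## 4. Approximation of MAX $\frac n2$-2CSP

For conjunctions we use the single slope of setting (II).

**Lemma 4.1.** *With $c=0.8729$, Step 3 satisfies every constraint on at most two variables with probability at least $0.8729$ times its SDP value.*

*Proof.* Every such constraint is a sum of conjunctions of two literals, with a dummy variable added if necessary. It suffices to consider $x_1\wedge\bar x_2$, whose indicator is

$$
\frac12\cdot\frac{1-x_1x_2}{2}+\frac{x_1-x_2}{4}.
$$

By Lemma 3.3, the expectation of the first term is at least $c$ times its SDP value. The expectation of the second term is exactly $c$ times its SDP value. □

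The hardness proof needs one more estimate.

**Lemma 4.2.** *For $b=0.1764$ and $|c|\le1$,*

$$
h_b(bc)+0.067\,\frac{(1+c)^2}{4}\le0.777823 .
$$

*Proof.* By Lemma 3.2(a), the left side is at most $0.746863+\psi(c)$, where

$$
\psi(c)=-0.037044c^2+0.000717c^4+0.01675(1+c)^2 .
$$

This function is concave on $[-1,1]$. Moreover $\psi(0.87)<0.030946$ and $0<\psi'(0.87)<0.00008$. Its tangent at $0.87$ gives $\psi<0.03096$ on $[-1,1]$. □

**Theorem 4.3.** *Let $\varepsilon>0$ and $k\ge1$ be fixed.*

*(a) The $k$-class version of MAX $\frac n2$-2CSP has a $(0.8729-\varepsilon)$-approximation. In particular, so do MDB and DSP.*

*(b) Assuming UGC, it is NP-hard to approximate MAX $\frac n2$-2CSP within $0.8734$, even if all constraints have the form $x_i\wedge\bar x_j$ or $x_i\wedge x_j$. The same holds for the $k$-class version of MDB whenever $k\ge2$.*

*Proof.* Part (a) follows from Lemmas 4.1 and 2.2.

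For (b), take $H$ from Lemma 3.4 with $b=0.1764$ and a small error $\varepsilon'$. Replace each edge by two opposite arcs, each with the weight of the edge. The directed cut then equals the original cut. Add $Q$ as before, and join its halves by all constraints $x_i\wedge x_j$, with equal weights summing to $0.067$.

In the YES case, some bisection has value at least $0.8236+0.067-\varepsilon'$. In the NO case, let $c$ be the mean on $Q$. The new constraints contribute at most $0.067(1+c)^2/4$, and the mean on $H$ is $-bc$. By Lemma 4.2, the value is at most $0.777823+\varepsilon'$. Finally, $0.777823/0.8906<0.8734$.

For two classes, use two copies of the directed graph, and put all arcs from $Q_1$ to $Q_2$, with equal weights summing to $0.134$. These arcs contribute

$$
0.134\,\frac{(1+c_1)(1-c_2)}{4}\le0.067\,\frac{(1+c_1)^2+(1-c_2)^2}{4}.
$$

Since $h_b$ is even, Lemma 4.2 applies to each class. Both the YES bound and the NO bound are doubled, so the ratio is unchanged. Further classes can again be made of isolated vertices. □

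## 5. Discussions

The conflict between mapping and balance noticed in [16] is inherent for the problems treated here. Without a global constraint, nonlinear threshold functions give 0.87414 for MAX 2-AND and 0.87446 for MAX DICUT [3]. By Theorem 4.3, under UGC neither ratio survives in the bisection version of the former or the two-class version of the latter. For MSB, two linear maps are already optimal.

The analysis in [16] relies on numerical solutions of nonconvex problems, and that in [1] on a computer-assisted subdivision. Here Lemma 3.3 reduces the three-dimensional problem to a single curve. The remaining numerical statements are evaluations of elementary functions at specified points.

We have not determined the exact threshold of MAX $\frac n2$-2CSP. Our hardness results also do not apply to MDB, DSP or MAX BISECTION alone with a single class. With arcs or cut edges only, one side of the bipartite gadget can be made small and kept at its intended value. The gadget then pays linearly in $c$ instead of quadratically, and the argument above gives nothing new. The exact thresholds of these three problems remain open.
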